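\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\eps}{\varepsilon}

\title{Schur complements of $B_1$-matrices and the growth factor\\ in Gaussian elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $B_1$-matrix is the sum of an $SDD_1$ $M$-matrix and a nonnegative matrix with constant rows. Hu, Liu and Zeng proved that eliminating dominant rows preserves the $SDD_1$ property. We show that it need not preserve the $B_1$ property, and we determine exactly which matrices arise instead. The Schur complements of $B$-matrices of a given order are recognized by an explicit test. Those of $B_1$-matrices of all orders are the sums of a nonsingular $M$-matrix and a nonnegative matrix of rank at most one. As an application, we find the worst-case growth factor of Gaussian elimination with diagonal pivots: it is $n$ for $B$-matrices in an arbitrary ordering, and $2n-2$ for $B_1$-matrices with the dominant rows first. We then prove that every $B$-matrix has an ordering with growth factor at most $20+8\ln n$, computable in polynomial time for rational data. This extends to $B_1$-matrices with an extra factor depending on a diagonal scaling. If only the first $p$ pivots may be chosen, where $1\le p\le n/22$, the worst-case growth for $B$-matrices has exact order $(n/p)(1+\ln p)$.
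\end{abstract}

\section{Introduction}

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem asks for a vector $z$ with
\[
z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0 .
\]
It is uniquely solvable for every $q$ exactly when $M$ is a $P$-matrix, that is, when all principal minors of $M$ are positive \cite{CPS}. Two easily recognized classes of $P$-matrices are Pe\~na's $B$-matrices \cite{Pena01} and $B_1$-matrices \cite{Pena11}. Their members have the form
\begin{equation}\label{split}
M=A+re^T,\qquad r\ge0,\qquad e=(1,\dots,1)^T,
\end{equation}
where $A$ is an $M$-matrix that is strictly diagonally dominant (SDD) in the first case and $SDD_1$ in the second.

Let $N=\{1,\dots,n\}$ with $n\ge2$. For $\alpha,\beta\subseteq N$, let $M(\alpha,\beta)$ be the submatrix with rows $\alpha$ and columns $\beta$, and put $M(\alpha)=M(\alpha,\alpha)$ and $\oa=N\setminus\alpha$. Principal pivoting methods for the complementarity problem, like Gaussian elimination, work with the Schur complements
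\[
M/\alpha=M(\oa)-M(\oa,\alpha)M(\alpha)^{-1}M(\alpha,\oa),\qquad M/\emptyset=M .
\]
If the diagonal pivots are taken in the ordering $\omega=(\omega_1,\dots,\omega_n)$, the size of these matrices is measured by the growth factor
\[
\rho(M,\omega)=\max_{0\le k<n}\frac{\|M/\{\omega_1,\dots,\omega_k\}\|_{\max}}{\|M\|_{\max}},
\qquad \|M\|_{\max}=\max_{i,j}|m_{ij}| ,
\]
which controls the backward error of the elimination \cite[Chapter 9]{Higham}.

The summand $A$ in \eqref{split} is well understood. Schur complements of SDD matrices are SDD \cite{CM}, and their growth factor is at most $2$ by a theorem of Wilkinson \cite[Chapter 9]{Higham}. Every $H$-matrix has an ordering with growth factor at most $n$ \cite{ABO}. Recently Hu, Liu and Zeng \cite{HLZ} treated an $SDD_1$ matrix $A$ whose set of dominant rows is $N_2$. They proved that $A/\alpha$ is $SDD_1$ for $\alpha\subseteq N_2$ and SDD for $\alpha\supseteq N_2$, and deduced an error bound for complementarity problems with a $B_1$-matrix. Their argument removes the term $re^T$ before any elimination takes place. This leaves a question: \emph{what are the Schur complements of the $B_1$-matrix itself, and how large can they be?} A $B$-matrix need not be an $H$-matrix, so the results above do not apply to $M$.

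We obtain the following answers.
\begin{itemize}
\item The matrices $M/\alpha$, where $M$ is a $B_1$-matrix of order $n$ and $\emptyset\ne\alpha\subseteq N_2$, are exactly the matrices
\[
C+bv^T,\qquad C\text{ an $SDD_1$ $M$-matrix},\quad b\ge0,\quad v\ge e,\quad e^Tv<n .
\]
For $B$-matrices the same holds with $C$ an SDD $M$-matrix, and membership can be read off from the entries. When $\alpha$ and $n$ are unrestricted, $B_1$-matrices yield exactly the sums of an $M$-matrix and a nonnegative matrix of rank at most one.

\item The supremum of $\rho(M,\omega)$ is $n$ for $B$-matrices. It is $2n-2$ for $B_1$-matrices and orderings that list $N_2$ first.

\item Every $B$-matrix has an ordering with
\[
\rho(M,\omega)\le 20+8\ln n ,
\]
and for rational $M$ it can be found in polynomial time. For a $B_1$-matrix the bound is multiplied by $\kappa^2$, where $\kappa=\max_i x_i/\min_i x_i$ for any $x>0$ with $Ax\ge0$.

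\item If the first $p$ pivots of a $B$-matrix are chosen optimally and the others are arbitrary, the worst-case growth has order $(n/p)(1+\ln p)$ for $1\le p\le n/22$.
\end{itemize}

The classes in the first item have appeared for other reasons. Pe\~na \cite{Pena03} showed that an $M$-matrix plus a nonnegative rank-one matrix is a $P$-matrix. The Schur complements of $B$-matrices turn out to be the $B_\pi^R$-matrices with $\pi>0$ of Neumann, Pe\~na and Pryporova \cite{NPP}, a class going back to Hoffman \cite{Hoffman}. We know of no earlier description of either class by Schur complements, and of no earlier growth bounds specific to $B$- or $B_1$-matrices. The third item contrasts with general matrices, where every permutation may give growth at least $n/2$ \cite{HH}, and where deciding whether some row ordering has growth below a given threshold is NP-complete \cite{SU}.

Section~\ref{s2} collects definitions and known results. Section~\ref{s3} describes the Schur complements, and Section~\ref{s4} derives the sharp growth factors. Section~\ref{s5} constructs the ordering with logarithmic growth. Section~\ref{s6} treats $p$ chosen pivots.

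\section{Preliminaries}\label{s2}

Inequalities between vectors or matrices are entrywise. The all-ones vector of any length is $e$, and $e_i$ is the $i$th unit vector. The rows and columns of $M/\alpha=(m'_{ij})$ and $A/\alpha=(a'_{ij})$ keep their labels in $\oa$. For a matrix $A$ with nonzero diagonal entries, put
\[
R_i=\sum_{j\ne i}|a_{ij}|,\qquad
P_i=\sum_{j\ne i}|a_{ij}|\min\Big\{1,\frac{R_j}{|a_{jj}|}\Big\},\qquad
N_2=\{i:|a_{ii}|>R_i\},\qquad N_1=N\setminus N_2 .
\]

\begin{definition}[\cite{Pena11,HLZ}]
The matrix $A$ is SDD if $N_2=N$, and $SDD_1$ if $|a_{ii}|>P_i$ for all $i$. For $\emptyset\neq S\subseteq N_2$, it is $S$-$SDD_1$ if
\[
|a_{ii}|>\sum_{j\notin S,\ j\ne i}|a_{ij}|+\sum_{j\in S,\ j\ne i}|a_{ij}|\frac{R_j}{|a_{jj}|}\qquad(i\in N).
\]
\end{definition}

An SDD matrix is $SDD_1$, and it is $S$-$SDD_1$ for every nonempty $S$.

A $Z$-matrix is a real matrix with nonpositive off-diagonal entries. It is an $M$-matrix if $Ax>0$ for some $x>0$; thus our $M$-matrices are nonsingular. An $M$-matrix has a nonnegative inverse, and its principal submatrices and Schur complements are $M$-matrices \cite{BP}. An $SDD_1$ $Z$-matrix with positive diagonal is an $M$-matrix \cite{Pena11}.

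\begin{definition}[\cite{Pena01,Pena11}]\label{defB}
Write a real matrix as $M=A+re^T$ with $r_i=\max\{0,\max_{j\ne i}m_{ij}\}$. Then $M$ is a $B$-matrix if $A$ is an SDD $M$-matrix, and a $B_1$-matrix if $A$ is an $SDD_1$ $M$-matrix. The symbols $R_i,P_i,N_1,N_2$ then refer to $A$.
\end{definition}

\begin{lem}\label{mono}
Let $\tilde A$ be an $SDD_1$ $M$-matrix and $\tilde r\ge0$. Then $M=\tilde A+\tilde re^T$ is a $B_1$-matrix, and $N_2$ contains the index of every strictly dominant row of $\tilde A$. In particular, $M$ is a $B$-matrix if $\tilde A$ is SDD.
\end{lem}
\begin{proof}
The vector $r$ of Definition~\ref{defB} satisfies $r\le\tilde r$, so $A$ is a $Z$-matrix with $A\ge\tilde A$. In passing from $\tilde A$ to $A$, no diagonal entry decreases and no off-diagonal modulus increases. Hence no $R_i$ or $P_i$ increases.
\end{proof}

The next lemma gathers Lemma 3.1, Theorems 3.1--3.3 and Theorem 4.2(ii) of \cite{HLZ}. The bound on $Y$ in (ii) is established there in the proof of Theorem 3.3. For SDD matrices, see also \cite{CM}.

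\begin{lem}[\cite{HLZ}]\label{hlz}
Let $A$ be an $SDD_1$ $M$-matrix, $\emptyset\ne\alpha\subsetneq N$, and $Y=-A(\alpha)^{-1}A(\alpha,\oa)$.
\begin{itemize}
\item[(i)] If $\alpha\subseteq N_2$, then $Ye<e$ and $A/\alpha$ is $SDD_1$. If moreover $A$ is $\alpha$-$SDD_1$, then $A/\alpha$ is SDD.
\item[(ii)] If $\alpha\supseteq N_2$, then $Ye<e$ and $A/\alpha$ is SDD.
\end{itemize}
\end{lem}

The following theorem of Gabber and Galil is needed only in Section~\ref{s6}.

\begin{lem}[{\cite{GG}; see \cite[Theorem 8.2]{HLW}}]\label{exp}
For every integer $s\ge2$ there is an $8$-regular undirected multigraph on $s^2$ vertices, with loops allowed, whose adjacency matrix has second largest eigenvalue at most $5\sqrt2$.
\end{lem}

\section{The Schur complements of $B_1$-matrices}\label{s3}

Lemma~\ref{hlz}(i) has no literal analogue for $B_1$-matrices.

\begin{example}\label{ex1}
Consider
\[
M=\begin{pmatrix}5&0&2&2\\0&5&2&2\\2&2&5&0\\2&2&0&5\end{pmatrix},\qquad
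M/\{1\}=\begin{pmatrix}5&2&2\\2&4.2&-0.8\\2&-0.8&4.2\end{pmatrix}.
\]
Here $M$ is a $B$-matrix, so $N_2=N$. For $M/\{1\}$, Definition~\ref{defB} gives $r=2e$, and the resulting $Z$-matrix has the principal minor $2.2^2-2.8^2<0$. Thus $M/\{1\}$ is not a $B_1$-matrix. By symmetry, neither is any $M/\{i\}$.
\end{example}

Let $A$ be any $M$-matrix and let $r\ge0$. For $\alpha\subseteq N$, let $u^\alpha\in\mathbb R^n$ equal $A(\alpha)^{-1}r(\alpha)$ on $\alpha$ and vanish on $\oa$. Put
\[
U_\alpha=1+e^Tu^\alpha,\qquad
b_i^\alpha=r_i+\sum_{h\in\alpha}|a_{ih}|u_h^\alpha\quad(i\in\oa).
\]
For $\emptyset\ne\alpha\subsetneq N$, put also
\[
Y=(y_{hj})=-A(\alpha)^{-1}A(\alpha,\oa),\qquad v^\alpha=e+Y^Te .
\]
All these quantities are nonnegative.

\begin{lem}\label{formula}
Let $A$ be an $M$-matrix, $r\ge0$, $M=A+re^T$ and $\emptyset\ne\alpha\subsetneq N$. Then $M(\alpha)$ is nonsingular, and
\begin{equation}\label{schur}
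-M(\alpha)^{-1}M(\alpha,\oa)=Y-\frac{u^\alpha(\alpha)(v^\alpha)^T}{U_\alpha},
\qquad
M/\alpha=A/\alpha+\frac{b^\alpha(v^\alpha)^T}{U_\alpha}.
\end{equation}
\end{lem}
\begin{proof}
Write $u=u^\alpha(\alpha)$, $v=v^\alpha$ and $U=U_\alpha$. We have $M(\alpha)=A(\alpha)(I+ue^T)$ and $M(\alpha,\oa)=-A(\alpha)(Y-ue^T)$. The Sherman--Morrison formula gives $(I+ue^T)^{-1}=I-ue^T/U$, so
\[
Z:=-M(\alpha)^{-1}M(\alpha,\oa)=(I-ue^T/U)(Y-ue^T)=Y-uv^T/U .
\]
Hence $e^T+e^TZ=v^T/U$. The second identity follows by substitution in
\[
M/\alpha=A(\oa)+A(\oa,\alpha)Z+r(\oa)(e^T+e^TZ).\qedhere
\]
\end{proof}

Elimination therefore replaces $e^T$ in \eqref{split} by a nonconstant row. When dominant rows are eliminated, the possible results are as follows.

\begin{theorem}\label{T1}
Let $1\le m<n$ and $K\in\mathbb R^{m\times m}$. Then $K=M/\alpha$ for some $B_1$-matrix $M$ of order $n$ and some $\alpha\subseteq N_2$ if and only if
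\begin{equation}\label{form}
K=C+bv^T,\qquad b\ge0,\qquad v\ge e,\qquad e^Tv<n,
\end{equation}
where $C$ is an $SDD_1$ $M$-matrix.
\end{theorem}
\begin{proof}
Put $k=n-m$. If $K=M/\alpha$, then \eqref{schur} and Lemma~\ref{hlz}(i) give \eqref{form}, since $e^Tv^\alpha=m+e^TYe<m+k$.

Conversely, given \eqref{form}, define
\begin{equation}\label{border}
\tilde A=\begin{pmatrix}I_k&-k^{-1}e(v-e)^T\\0&C\end{pmatrix},\qquad
\tilde r=\begin{pmatrix}0\\b\end{pmatrix},\qquad \alpha=\{1,\dots,k\}.
\end{equation}
The first $k$ rows of the $Z$-matrix $\tilde A$ are strictly dominant, because $(e^Tv-m)/k<1$. The other rows have the same $R_i$ and $P_i$ as in $C$. So $\tilde A$ is an $SDD_1$ $M$-matrix. By Lemma~\ref{mono}, $M=\tilde A+\tilde re^T$ is a $B_1$-matrix with $\alpha\subseteq N_2$. For the pair $(\tilde A,\tilde r)$ we have $u^\alpha=0$, $b^\alpha=b$, $v^\alpha=v$ and $\tilde A/\alpha=C$. Thus $M/\alpha=K$.
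\end{proof}

When $C$ is SDD, the decomposition can be replaced by a test on the entries.

\begin{theorem}\label{T2}
Let $1\le m<n$, and let $K=(k_{ij})\in\mathbb R^{m\times m}$ have row sums $s_1,\dots,s_m$. The following are equivalent.
\begin{itemize}
\item[(i)] $K$ is a Schur complement of a $B$-matrix of order $n$.
\item[(ii)] $K=M/S$ for a $B_1$-matrix $M$ of order $n$ whose part $A$ is $S$-$SDD_1$.
\item[(iii)] $K$ has the form \eqref{form}, where $C$ is an SDD $M$-matrix.
\item[(iv)] All $s_i$ are positive and $\pi_1+\dots+\pi_m<1$, where $\pi_j=\max\big(\{1/n\}\cup\{k_{ij}/s_i:i\ne j\}\big)$.
\end{itemize}
These conditions also hold if $K=M/\alpha$, where $M$ is a $B_1$-matrix of order $n$ and $\alpha\supseteq N_2$.
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). As in the preceding proof, \eqref{schur} and Lemma~\ref{hlz} show that (iii) follows from (ii), and also from the hypothesis in the last sentence. If (iii) holds, the matrix $\tilde A$ in \eqref{border} is SDD, which gives (i).

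Assume (iii). Then $Ce>0$, so $s_i>b_i\,e^Tv\ge0$. For $i\ne j$ we get $k_{ij}\le b_iv_j<s_iv_j/e^Tv$. Also $1/n<v_j/e^Tv$. Hence $\pi_j<v_j/e^Tv$ for every $j$, and (iv) follows.

Assume (iv), and put $C=K-s\pi^T$, $b=s/n$ and $v=n\pi$. Then $C$ is a $Z$-matrix with $Ce=(1-e^T\pi)s>0$, so it is an SDD $M$-matrix. Since $v\ge e$ and $e^Tv<n$, (iii) holds.
\end{proof}

\begin{example}
For $M/\{1\}$ in Example~\ref{ex1} and $n=4$, the sum in (iv) is $\frac{10}{27}+\frac14+\frac14=\frac{47}{54}$. For $K=\left(\begin{smallmatrix}1&a\\0&1\end{smallmatrix}\right)$ with a positive integer $a$, it is $\frac1n+\frac a{a+1}$. The smallest $B$-matrix having this $K$ as a Schur complement therefore has order $a+2$.
\end{example}

\begin{remark}
A matrix with positive row sums $s_i$ is a $B_\pi^R$-matrix if $k_{ij}<\pi_js_i$ for $i\ne j$, where $\pi$ is a vector with $0<e^T\pi\le1$ \cite{NPP}. Letting $n\to\infty$ in (iv) shows that the Schur complements of $B$-matrices of all orders are exactly the $B_\pi^R$-matrices with $\pi>0$.
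\end{remark}

We now drop the restrictions on $\alpha$ and $n$.

\begin{theorem}\label{T3}
A matrix $K\in\mathbb R^{m\times m}$ is a Schur complement of some $B_1$-matrix if and only if $K=C+bv^T$ for an $M$-matrix $C$ and vectors $b,v\ge0$.
\end{theorem}
\begin{proof}
Necessity follows from \eqref{schur}. For sufficiency, we may assume $v>0$, after replacing $(C,v)$ by $(C-\eps be^T,v+\eps e)$ with a small $\eps>0$. Write $C=D-E$, where $D$ is the diagonal part of $C$. Choose $x$ with $0<x<e$ and $Cx>0$, and put $X=\operatorname{diag}(x)$ and $F=(DX)^{-1}E$. Then $F\ge0$ and $Fx<e$. Multiplying $v$ and dividing $b$ by a large number, we may assume that $w=v-e-F^Te\ge0$. Take an integer $s>e^Tw$ and define
\[
\tilde A=\begin{pmatrix}I_s&0&-s^{-1}ew^T\\0&I_m&-F\\0&-DX&D\end{pmatrix},\qquad
\tilde r=\begin{pmatrix}0\\0\\b\end{pmatrix}.
\]
The rows of the first and third blocks are strictly dominant, and the $i$th row of the third block has dominance ratio $x_i$. The value of $P$ in the $i$th row of the middle block is therefore $(Fx)_i<1$. So $\tilde A$ is an $SDD_1$ $M$-matrix, and $M=\tilde A+\tilde re^T$ is a $B_1$-matrix. Let $\alpha$ consist of the first two blocks. Then $\tilde A/\alpha=D-DXF=C$, $u^\alpha=0$, $b^\alpha=b$ and $v^\alpha=e+w+F^Te=v$. By \eqref{schur}, $M/\alpha=K$.
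\end{proof}

\section{Sharp bounds for the growth factor}\label{s4}

\begin{theorem}\label{T4}
Let $\emptyset\ne\alpha\subsetneq N$, $|\alpha|=k$ and $i,j\in\oa$.
\begin{itemize}
\item[(i)] If $M$ is a $B$-matrix, then $|m'_{ij}|\le(k+1)m_{ii}$. The supremum of $\rho(M,\omega)$ over all $B$-matrices of order $n$ and all orderings is $n$.
\item[(ii)] If $M$ is a $B_1$-matrix and $\alpha\subseteq N_2$ or $\alpha\supseteq N_2$, then $|m'_{ij}|\le2k\max_l|m_{il}|$. The supremum of $\rho(M,\omega)$ over all $B_1$-matrices of order $n$ and all orderings that list $N_2$ first is $2n-2$.
\end{itemize}
\end{theorem}
\begin{proof}
We omit the label $\alpha$ from $u,U,b,v$. In both cases Lemma~\ref{hlz} gives $0\le y_{hj}\le1$. Hence
\begin{equation}\label{vb}
v_j\le k+1,\qquad 1\le v_j-y_{hj}\le k\quad(h\in\alpha).
\end{equation}

(i) By \eqref{schur},
\[
m'_{ij}=a_{ij}-\sum_{h\in\alpha}|a_{ih}|y_{hj}+v_j\frac{b_i}{U}\ge-R_i\ge-m_{ii}.
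\]
The number $b_i/U$ is a convex combination of $r_i$ and the numbers $|a_{ih}|$, $h\in\alpha$. If $r_i$ is the largest of these, then $m'_{ij}\le a_{ii}+(k+1)r_i$. If $|a_{ih}|$ is the largest, then
\[
m'_{ij}\le a_{ii}+|a_{ih}|(v_j-y_{hj})\le(k+1)a_{ii}.
\]
Since $m_{ii}=a_{ii}+r_i$, the entry bound follows, and so $\rho\le n$. For $0<\eps<1$, the matrix
\begin{equation}\label{arrow}
\begin{pmatrix}I_{n-1}&-(1-\eps)e\\(1-\eps)e^T&1\end{pmatrix}
\end{equation}
is a $B$-matrix with $\|M\|_{\max}=1$. In the natural ordering its last pivot is $1+(n-1)(1-\eps)^2$, which tends to $n$ as $\eps\to0$.

(ii) By the first identity in \eqref{schur}, $m'_{ij}=m_{ij}+\sum_{h\in\alpha}m_{ih}z_h$, where $z_h=y_{hj}-v_ju_h/U$. The norm $\|z\|_1$ is a convex function of the vector $u/U$, which lies in the convex hull of $0$ and the $e_h$, $h\in\alpha$. By \eqref{vb}, its value at $0$ is $v_j-1\le k$, and its value at $e_h$ is $2(v_j-y_{hj})-1\le2k-1$. Thus $1+\|z\|_1\le2k$. This proves the entry bound, and so $\rho\le2n-2$.

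For $n=2$, sharpness follows from (i). For $n\ge3$, put $a=1-\eps$ and
\[
M=\begin{pmatrix}I_{n-2}&0&-ae\\ae^T&1&a\\ae^T&-1&1\end{pmatrix},
\qquad\text{so that}\qquad
A=\begin{pmatrix}I_{n-2}&0&-ae\\0&\eps&0\\0&-1-a&\eps\end{pmatrix}.
\]
Here $N_1=\{n\}$ and $P_n=0$, so $M$ is a $B_1$-matrix. Moreover $\|M\|_{\max}=1$ and
\[
M/N_2=(1+a)\big(1+(n-2)a^2\big)-(n-2)a^2(a-1)=1+a+2(n-2)a^2\longrightarrow2n-2 .\qedhere
\]
\end{proof}

\begin{remark}
Some restriction on the ordering is needed in (ii). The matrix
$\left(\begin{smallmatrix}\eps&-1&0\\0&1&0\\-1&0&2\end{smallmatrix}\right)$
is a $B_1$-matrix, and eliminating its first index produces the entry $-1/\eps$.
\end{remark}

\begin{remark}\label{rules}
Two standard pivoting rules still allow linear growth. For $n\ge3$ and $0<\eps<1/2$, consider the $B$-matrix
\[
\begin{pmatrix}I_{n-2}&-(1-\eps)e&0\\0&1-\eps&0\\(1-2\eps)e^T&1-2\eps&1-\eps\end{pmatrix}.
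\]
Partial pivoting and the choice of the largest diagonal entry both eliminate the first $n-2$ indices first. The entry then found in position $(n,n-1)$ tends to $n-1$ as $\eps\to0$.
\end{remark}

\section{An ordering with logarithmic growth}\label{s5}

In this section $M=A+re^T$ is a $B_1$-matrix, and $x$ is a vector with
\begin{equation}\label{x}
e\le x\le\kappa e,\qquad Ax\ge0 .
\end{equation}
For a $B$-matrix we take $x=e$ and $\kappa=1$. If $N_1\ne\emptyset$, a suitable vector comes from the scaling of Huang and Liu \cite{HL}, recalled in \cite[Section 6]{HLZ}. Put
\[
\theta=\min_{i\in N_1}\frac{a_{ii}-P_i}{\sum_{j\in N_2}|a_{ij}|},\qquad
\xi_i=\min\Big\{1,\theta+\frac{R_i}{a_{ii}}\Big\}.
\]
Since $P_i<a_{ii}\le R_i$ on $N_1$, the denominators and $\theta$ are positive. For $i\in N_1$ the choice of $\theta$ gives $(A\xi)_i\ge0$. For $i\in N_2$ the same follows from $a_{ii}\xi_i\ge R_i$ and $\xi\le e$. Thus \eqref{x} holds with $\kappa=1/\min_i\xi_i$ and $x=\kappa\xi$.

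By \eqref{schur}, growth comes from the products $v_j^\alpha b_i^\alpha/U_\alpha$. The factor $v_j^\alpha$ can increase linearly with $|\alpha|$, so we choose the pivots to make $b_i^\alpha/U_\alpha$ decrease at nearly the same rate. The first tool is a comparison argument in the spirit of the prior construction method of \cite{HLZ}.

\begin{lem}\label{trunc}
Let $\alpha,\Lambda\subseteq N$ and $\tau\ge0$. If $u_h^\alpha\le\tau x_h$ for all $h\notin\Lambda$, then
\[
u^\alpha\le u^\Lambda+\tau x .
\]
In particular, $\alpha\subseteq\Lambda$ implies $u^\alpha\le u^\Lambda$ and $U_\alpha\le U_\Lambda$.
\end{lem}
\begin{proof}
The vector $Au^\alpha$ equals $r$ on $\alpha$ and is nonpositive elsewhere. Hence $w=u^\alpha-\tau x$ satisfies $Aw\le r$. Since $w\le0$ outside $\Lambda$ and $A$ is a $Z$-matrix, we obtain $A(\Lambda)w(\Lambda)\le r(\Lambda)$. Multiplying by $A(\Lambda)^{-1}\ge0$ gives $w\le u^\Lambda$ on $\Lambda$. Outside $\Lambda$ this inequality holds by assumption. For the last assertion take $\tau=0$.
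\end{proof}

For an integer $t\ge1$ define
\[
\Lambda(\alpha,t)=\{h: u_h^\alpha>x_hU_\alpha/t\}.
\]
Since $x\ge e$ and $e^Tu^\alpha<U_\alpha$, this subset of $\alpha$ has at most $t-1$ elements. The next lemma bounds the entries of $M/\alpha$ in terms of this small set.

\begin{lem}\label{entry}
Let $\emptyset\ne\alpha\subsetneq N$, $|\alpha|=k$, $i,j\in\oa$ and $\Gamma=\Lambda(\alpha,t)\cup\{i\}$. Then $|\Gamma|\le t$ and
\[
|m'_{ij}|\le\kappa^2a_{ii}\left[1+(k+1)\left(\frac1t+\frac{u_i^\Gamma}{x_iU_\alpha}\right)\right].
\]
\end{lem}
\begin{proof}
From $Ax\ge0$ we get $Yx(\oa)\le x(\alpha)$, so $y_{hj}\le x_h/x_j$. Therefore $v_j^\alpha\le\kappa(k+1)$. Also $0<a'_{ii}\le a_{ii}$, and for $j\ne i$,
\[
|a'_{ij}|=|a_{ij}|+\sum_{h\in\alpha}|a_{ih}|y_{hj}\le\frac1{x_j}\sum_{h\ne i}|a_{ih}|x_h\le\kappa a_{ii}.
\]
Lemma~\ref{trunc} with $\tau=U_\alpha/t$ gives $u^\alpha\le u^\Gamma+\tau x$. Using $(Au^\Gamma)_i=r_i$ and $(Ax)_i\ge0$, we obtain
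\[
b_i^\alpha\le r_i+\sum_{h\ne i}|a_{ih}|(u_h^\Gamma+\tau x_h)\le a_{ii}(u_i^\Gamma+\tau x_i)
\le\kappa a_{ii}\Big(\frac{u_i^\Gamma}{x_i}+\frac{U_\alpha}t\Big).
\]
Substituting these three bounds in \eqref{schur} proves the claim.
\end{proof}

It remains to make $U_\alpha$ large compared with the numbers $u_i^\Gamma/x_i$. We do so by sweeping over level sets, a device familiar from proofs of Cheeger's inequality. Write $H_t=1+\frac12+\dots+\frac1t$.

\begin{lem}\label{greedy}
Let $1\le t\le n$. For each $i\in N$ let $\Gamma_i\subseteq N$ contain $i$ and have at most $t$ elements, and put $\sigma_i=u_i^{\Gamma_i}/x_i$. Then there is a set $\beta$ with $|\beta|\le2t-1$ such that
\[
\sigma_i\le\frac{H_t}{t}\,U_\beta\qquad\text{for all }i\notin\beta .
\]
For rational data, $\beta$ can be computed in polynomial time.
\end{lem}
\begin{proof}
Start with $\beta=\emptyset$ and repeat the following step while $|\beta|<t$.

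Choose $i\notin\beta$ with $\sigma_i$ largest. List $\Gamma_i\setminus\beta$ as $h_1,\dots,h_s$ so that the numbers $c_l=u^{\Gamma_i}_{h_l}/x_{h_l}$ are nonincreasing. Then $1\le s\le t$ and $c_1\ge\sigma_i$. Put $c_{s+1}=0$, $g_0=0$ and
\[
g_l=\sum_{j=1}^l(c_j-c_{l+1})\qquad(1\le l\le s).
\]
Since $g_l-g_{l-1}=l(c_l-c_{l+1})$, summation by parts gives
\[
c_1=\sum_{l=1}^s\frac{g_l-g_{l-1}}l=\frac{g_s}s+\sum_{l=1}^{s-1}\frac1{l+1}\cdot\frac{g_l}l\le H_s\max_{1\le l\le s}\frac{g_l}l .
\]
So we can choose $l\ge1$ with $g_l\ge l\sigma_i/H_t$. Let $\beta'=\beta\cup\{h_1,\dots,h_l\}$. Outside $\beta'$ we have $u^{\Gamma_i}\le c_{l+1}x$. Lemma~\ref{trunc} and $x\ge e$ therefore give $u^{\beta'}_{h_j}\ge c_j-c_{l+1}$ for $j\le l$. Together with $u^{\beta'}\ge u^\beta$ on $\beta$, this yields
\begin{equation}\label{gain}
U_{\beta'}-U_\beta\ge g_l\ge\frac{\sigma_i}{H_t}\,(|\beta'|-|\beta|).
\end{equation}
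Replace $\beta$ by $\beta'$.

The process ends after at most $t$ steps, with $t\le|\beta|\le2t-1$. An index $i'$ outside the final set was a candidate at every step, so \eqref{gain} always holds with $\sigma_{i'}$ in place of $\sigma_i$. Summing over the steps gives $U_\beta\ge t\sigma_{i'}/H_t$. The construction uses only the $n$ vectors $u^{\Gamma_i}$, sorting and summation.
\end{proof}

\begin{theorem}\label{T5}
Let $M=A+re^T$ be a $B_1$-matrix, and let $x$ satisfy \eqref{x}. There is an ordering $\omega$ such that, for $1\le k<n$, the entries of $M/\{\omega_1,\dots,\omega_k\}$ satisfy
\begin{equation}\label{log}
|m'_{ij}|\le\kappa^2(20+8\ln n)\,a_{ii}.
\end{equation}
Hence $\rho(M,\omega)\le\kappa^2(20+8\ln n)$, where $\kappa=1$ may be taken for a $B$-matrix. If $M$ and $x$ are rational, $\omega$ can be computed in time polynomial in their bit size.
\end{theorem}
\begin{proof}
For each $i\in N$ and each power of two $t\le n$, we maintain a set $\Gamma_{i,t}\ni i$ with at most $t$ elements. Initially $\Gamma_{i,t}=\{i\}$.

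\emph{Step 1: build an ordering.} For each $t$, let $\beta_t$ be the set that Lemma~\ref{greedy} produces from the family $(\Gamma_{i,t})_{i\in N}$. Let $\omega$ list $\beta_1$, then the new elements of $\beta_2$, then those of $\beta_4$, and so on, followed by any remaining indices. Put $\alpha_k=\{\omega_1,\dots,\omega_k\}$, and let $t(k)$ be the largest power of two $t$ with $4t-3\le k$. Since $|\beta_1\cup\beta_2\cup\beta_4\cup\dots\cup\beta_t|\le4t-3$, we have
\begin{equation}\label{scale}
\beta_{t(k)}\subseteq\alpha_k,\qquad k+1\le8\,t(k),\qquad t(k)\le\min\{k,n/2\}\qquad(1\le k<n).
\end{equation}

\emph{Step 2: test it.} For every $1\le k<n$ and $i\notin\alpha_k$, put $t=t(k)$ and $\Gamma=\Lambda(\alpha_k,t)\cup\{i\}$, and check whether
\begin{equation}\label{test}
u_i^\Gamma\le(1+1/n)\,u_i^{\Gamma_{i,t}}.
\end{equation}
At the first failure, replace $\Gamma_{i,t}$ by $\Gamma$ and return to Step 1. If there is no failure, stop.

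\emph{Termination.} Each replacement strictly increases one of the numbers $u_i^{\Gamma_{i,t}}$ and leaves the others unchanged. There are finitely many subsets of $N$, so the procedure stops. For rational data, Cramer's rule shows that every nonzero $u_i^\Gamma$ lies in $[2^{-L},2^L]$, where $L$ is polynomial in the input size. Since $(1+1/n)^n\ge2$, each $\Gamma_{i,t}$ is replaced at most $1+2nL$ times. Each round solves polynomially many linear systems formed from $A$ and $r$, so the total time is polynomial.

\emph{The bound.} Consider the final ordering. Fix $k$ and $i\notin\alpha_k$, and let $t$ and $\Gamma$ be as in Step 2. By \eqref{scale}, $i\notin\beta_t$ and $U_{\beta_t}\le U_{\alpha_k}$. Lemma~\ref{greedy} and \eqref{test} give
\[
\frac{u_i^\Gamma}{x_iU_{\alpha_k}}\le\Big(1+\frac1n\Big)\frac{H_t}t\le\frac{H_t+1}t .
\]
By \eqref{scale} and $H_t\le1+\ln t$, the bracket in Lemma~\ref{entry} is at most
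\[
1+8(H_t+2)\le25+8\ln(n/2)\le20+8\ln n .
\]
This proves \eqref{log}. The bound on $\rho$ follows from $a_{ii}\le m_{ii}$.
\end{proof}

\begin{remark}
The right side of \eqref{log} does not involve $r$. However large the rank-one term is, from the first pivot onward every entry is bounded in terms of $A$ alone. The search for $\omega$ costs more than an elimination, and we do not propose it as a practical pivoting rule.
\end{remark}

\begin{example}
Listing the dominant rows first can be far from optimal. In \eqref{arrow}, with $n\ge3$, lower the entry $(n,1)$ to $1-2\eps$. The last row of $A$ becomes $\eps(e_n-e_1)^T$, so we have a $B_1$-matrix with $N_1=\{n\}$. In every ordering that lists $N_2$ first, the last pivot tends to $n$ as $\eps\to0$. But $Ae\ge0$, so Theorem~\ref{T5} applies with $\kappa=1$.
\end{example}

\section{The growth factor after $p$ chosen pivots}\label{s6}

Theorem~\ref{T4}(i) allows no choice of pivots, and Theorem~\ref{T5} chooses them all. To interpolate between the two, define
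\[
\gamma(n,p)=\sup_M\ \min_{\omega_1,\dots,\omega_p}\ \max_{\omega_{p+1},\dots,\omega_n}\rho(M,\omega),
\]
where $M$ ranges over the $B$-matrices of order $n$. Thus $\gamma(n,0)=n$.

\begin{theorem}\label{T6}
For $1\le p<n$,
\[
\gamma(n,p)\le\frac np\,(17+8\ln p).
\]
There is an absolute constant $c>0$ such that, for $1\le p\le n/22$,
\[
\gamma(n,p)\ge c\,\frac np\,(1+\ln p).
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Take $x=e$. Choose $\Gamma_{i,t}$ to maximize $u_i^\Gamma$ among the sets $\Gamma\ni i$ with $|\Gamma|\le t$. Carry out Step 1 of the preceding proof and keep its first $p$ pivots. By maximality and Lemmas~\ref{trunc}--\ref{greedy}, \emph{every} proper subset $\alpha$ of $N$ containing $\beta_t$ satisfies
\[
|m'_{ij}|\le a_{ii}\Big[1+(|\alpha|+1)\frac{2+\ln t}t\Big].
\]
For a stage with $k\le p$ pivots use $t=t(k)$. By \eqref{scale}, the bracket is at most $17+8\ln p$. For a later stage use $t=t(p)$. The bracket is then at most $1+8n(2+\ln p)/p$. Both numbers are at most $(n/p)(17+8\ln p)$.

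\emph{Lower bound.} Take the graph of Lemma~\ref{exp} with $s=\lceil2\sqrt p\,\rceil$. Its vertex set $V$ satisfies $4p\le|V|\le9p$. Let $W$ be its adjacency matrix divided by $8$. Since $5\sqrt2/8<0.9$, every vector $y$ supported on at most $|V|/2$ vertices satisfies
\[
y^T(I-W)y\ge\frac1{10}\Big(\|y\|_2^2-\frac{(e^Ty)^2}{|V|}\Big)\ge\frac1{20}\|y\|_2^2 .
\]
Consequently
\begin{equation}\label{gap}
\rho_{\rm sp}(W(\Gamma))\le\frac{19}{20},\qquad \|(I-W(\Gamma))^{-1}\|_2\le20\qquad(\emptyset\ne\Gamma\subseteq V,\ |\Gamma|\le2p),
\end{equation}
where $\rho_{\rm sp}$ is the spectral radius.

Partition $N$ into $V$, a set $\{z_0,\dots,z_p\}$ and a remainder $T$, so that $|T|\ge n-11p\ge n/2$. Define $A_0$ as follows, with all other entries zero:
\begin{itemize}
\item $A_0(V)=I-W$, and the diagonal entries outside $V$ equal $1$;
\item the entries $(h,z_0)$ for $h\in T$ and $(z_l,z_{l+1})$ for $0\le l<p$ equal $-1$.
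\end{itemize}
Let $r$ be the indicator vector of $V$. By Lemma~\ref{mono}, $M_\eps=A_0+\eps I+re^T$ is a $B$-matrix for $\eps>0$, and $\|M_\eps\|_{\max}\le2+\eps$.

Let $\beta$ be any set of $p$ initial pivots. Choose $i\in V\setminus\beta$, and let $j$ be the first of $z_0,\dots,z_p$ that is not in $\beta$. Put $d=1+\lfloor\log_9p\rfloor$, and let $\Omega\subseteq V$ be the ball of radius $d-1$ about $i$. Then $|\Omega|\le9^{d-1}\le p$. Continue the elimination to the set
\[
\alpha=\beta\cup T\cup(\Omega\setminus\{i\}),
\]
and put $\Gamma=(\alpha\cap V)\cup\{i\}$. Note that $i,j\notin\alpha$ and $|\Gamma|\le2p$.

The matrix $A_0$ is the direct sum of $I-W$ and a block that is unit triangular up to permutation. So $A_0(\alpha)$ is nonsingular by \eqref{gap}, and we may pass to the limit $\eps=0$ in \eqref{schur}. We estimate the limiting quantities in turn.

Since $i$ and $j$ lie in different blocks, $a'_{ij}=0$. All $z_l$ preceding $j$ belong to $\alpha$, so $y_{hj}=1$ for each $h\in T$. Hence $v_j^\alpha\ge n/2$. The vector $u^\alpha$ is supported on $\Gamma\setminus\{i\}$, so \eqref{gap} gives
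\[
U_\alpha\le1+20(|\Gamma|-1)\le40p .
\]
A walk of length less than $d$ starting at $i$ stays in $\Omega\subseteq\Gamma$. Therefore
\[
u_i^\Gamma=\sum_{l\ge0}\big(W(\Gamma)^le\big)_i\ge d .
\]
Eliminating $\Gamma\setminus\{i\}$ from the system $A_0(\Gamma)u^\Gamma(\Gamma)=e$ gives $u_i^\Gamma=(A_0(\Gamma)^{-1})_{ii}\,b_i^\alpha$. By \eqref{gap}, $b_i^\alpha\ge d/20$. Altogether,
\[
\lim_{\eps\to0}(M_\eps/\alpha)_{ij}=\frac{b_i^\alpha v_j^\alpha}{U_\alpha}\ge\frac{nd}{1600\,p}.
\]
There are finitely many sets $\beta$, so $\gamma(n,p)\ge nd/(3200p)$. Since $1+\ln p\le(1+\ln9)d$, the lower bound follows.
\end{proof}

\begin{remark}
By Theorem~\ref{T6}, choosing only the first $\lfloor n/22\rfloor$ pivots of a $B$-matrix already reduces the worst-case growth to order $\ln n$, and no further. Two questions remain open here. We do not know whether choosing all the pivots can give growth bounded independently of $n$. Nor do we know whether the factor $\kappa^2$ in the bound on $\rho$ in Theorem~\ref{T5} can be removed for general $B_1$-matrices.
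\end{remark}

\end{document}
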